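\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{duality}{Poisson--exponential duality}
\newenvironment{sketch}{\par\noindent{\bf\emph{Sketch of proof.} }}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\balance}{\texttt{Balance}}
\newcommand{\greedy}{\texttt{Greedy}}
\newcommand{\flow}{\texttt{BudgetFlow}}

\title{Sharp competitive ratios for online matching\\ with budget refills on sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

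\begin{abstract}
We study online bipartite matching in the long run, when requests and unit budget refills arrive by independent Poisson processes of known rates and budgets are capped at $K$. We focus on \emph{diffuse} instances, in which the demand shared by pairs of offline nodes is negligible. They include sparse Erdős--Rényi graphs and sparse block models. We give an explicit variational formula for their offline optimum. We then show that the optimal competitive ratio over diffuse instances is exactly $3/4$ for $K=1$, and is $1-(\kappa+o(1))/K$ as $K\to\infty$, where $\kappa\approx0.381$ solves an explicit integral equation. With unit budgets, random refills thus push the ratio below the value $1-e^{1-e}\approx0.82$ that is attainable without them. For the Erdős--Rényi model of Cherifa, Calauzènes and Perchet, with a horizon much longer than the number of nodes, we compute the best limiting ratio for all parameter values and show that \balance{} attains it. The optimal ratio over non-diffuse instances remains open.
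\end{abstract}

\section{Introduction}

In online bipartite matching, a set $U$ of $n$ nodes is given in advance, and each arriving request must be assigned at once to one of its neighbors or dropped. In advertising, the nodes are campaigns with budgets and the requests are impressions. An algorithm is judged by its competitive ratio, which compares its matching with the best one in hindsight.

\paragraph{The problem without refills.}
With unit budgets, the optimal ratio is $1-1/e$ for adversarial requests \cite{KVV}. For i.i.d.\ requests from a known law \cite{FMMM}, it was recently shown to be $1-e^{1-e}\approx0.8206$. The algorithm is due to Dütting, Feldman and Molina \cite{DFM}, and the impossibility result to Chierichetti, Giacchini, Panconesi and Vattani \cite{CGPV}.

\paragraph{The problem with refills.}
Cherifa, Calauzènes and Perchet \cite{CCP} asked how much easier matching becomes when budgets are replenished. In their stochastic model, the graph is a sparse Erdős--Rényi graph and budgets are refilled at random up to a cap $K$. They describe \greedy{} by differential equations and show, under a condition on the refill rate, that its ratio tends to $1$ as $K$ grows. Their estimate of the offline optimum is the total budget supplied. For a given cap, this leaves three questions. What is the offline optimum? Which online algorithm is best? What ratio can be guaranteed when the random graph is not Erdős--Rényi?

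\paragraph{The role of the cap.}
A refill that finds a full budget is lost, even in hindsight. Each node therefore imposes one constraint for every time interval, and the offline problem is not a $b$-matching problem. Replacing arrivals by their means does not resolve this. Routing by the resulting linear program earns a fraction $K/(K+1)$ of its value, and on a single node even the offline optimum may earn no more. To go beyond this folklore guarantee, one has to understand the optimum itself.

\paragraph{The contributions.}
All results concern long-run matching rates. The first two assume independent Poisson requests and refills, and are sharp for diffuse instances, defined in Section~\ref{sec:model}.
\begin{itemize}
\item We express the offline optimum by a variational formula, with an explicit error that is negligible for diffuse instances (Theorem~\ref{thm:off}). It is the counterpart, with refills, of the Karp--Sipser formula.
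\item We give an algorithm that knows the rates and has ratio $c_K$ on diffuse instances, where $c_1=3/4$, $c_2\approx0.854$, $c_3\approx0.896$ and $1-c_K\sim\kappa/K$ with $\kappa\approx 0.381$ (Theorem~\ref{thm:alg}). No algorithm does better for $K=1$, and none gains more than $2\ln K/(K^2-1)$ for $K\ge2$. Both $3/4$ and $\kappa$ are therefore optimal (Theorem~\ref{thm:hard}).
\item In the discrete-time Erdős--Rényi model of \cite{CCP}, we compute the limits of the offline and online optima, and show that \balance{} attains the latter (Theorem~\ref{thm:er}). When supply equals demand, its loss is exponentially small in $K$, with an explicit exponent. The stationary value of \greedy{} then loses $\Omega(1/K)$ (Corollary~\ref{cor:crit}).
\end{itemize}

\section{The diffuse framework}

Maximum matchings in sparse random graphs were computed by Karp and Sipser \cite{KS}, for general degrees by Bordenave, Lelarge and Salez \cite{BLS}, and with fixed capacities by Leconte, Lelarge and Massoulié \cite{LLM}. Work on replenishment \cite{FNS,KLU} recovers the classical competitive ratios when initial inventories are large. Stationary matching with Poisson supply has been studied for supply that abandons, as in \cite{KSSW,ANNS}. We know of no earlier exact offline value or sharp ratio for the model below. Our closest technical source is \cite{DFM}, whose Poisson--exponential duality we use. The online guarantee of that paper does not extend to refills, as Theorem~\ref{thm:hard} shows.

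\subsection{Model}\label{sec:model}

An instance consists of $U=\{1,\dots,n\}$, a cap $K\ge1$, and the following independent processes.
\begin{enumerate}
\item For each $S\subseteq U$, requests with neighborhood $S$ form a Poisson process of rate $\lambda_S\ge0$.
\item For each $u\in U$, refills form a Poisson process of rate $\beta_u>0$. A refill changes the budget $b_u$ to $\min(K,b_u+1)$.
\end{enumerate}
A request may be matched on arrival to one neighbor with positive budget, which then loses one unit. Initial budgets are arbitrary in $\{0,\dots,K\}$. An online algorithm knows the rates and the past, and may randomize. The offline optimum knows all requests and refills. Write $\ALG(H)$ and $\OPT(H)$ for their matching sizes on $[0,H]$, and put
\[
\alg=\liminf_{H\to\infty}\frac{\E\,\ALG(H)}H,\qquad \opt=\lim_{H\to\infty}\frac{\E\,\OPT(H)}H .
\]

We measure the demand shared by pairs of nodes through
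\[
\lambda_{uv}=\sum_{S\ni u,v}\lambda_S,\qquad
\sigma_u=\Big(\sum_{v\ne u}\lambda_{uv}^2\Big)^{1/2},\qquad \sigma=\sum_{u\in U}\sigma_u .
\]
A sequence of instances is \emph{diffuse} if $\sigma=o(\opt)$. In the usual sparse random models, $\opt$ has order $n$ and $\lambda_{uv}=O(1/n)$, so that $\sigma=O(\sqrt n)$. No symmetry is required: if $\sum_{S\ni u}|S|\lambda_S\le\Delta$ and $\lambda_{uv}\le\eta$ for all $u\neq v$, then $\sigma\le n\sqrt{\eta\Delta}$. The optimal competitive ratio over diffuse instances is
\[
\rho_K=\lim_{\delta\downarrow0}\ \inf_{\substack{\text{instances with cap }K\\ \opt>0,\ \sigma\le\delta\,\opt}}\ \sup_{\ALG}\ \frac{\alg}{\opt}.
\]

\subsection{Main results}

\subsubsection{The offline optimum}

Consider one node with refill rate $1$ that accepts, whenever it can, requests arriving at rate $z$. Its budget is a birth--death chain, and its matching rate is
\[
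\theta(z)=1-\frac1{1+z+\dots+z^K}.
\]
The cap enters our results through the function
\begin{equation}\label{eq:M}
M(y)=\inf_{z\ge0}\{yz+1-\theta(z)\},\qquad y\ge0 .
\end{equation}
It is continuous, concave and nondecreasing, with $M(0)=0$. Since $\theta(z)\le z$, we have $M(y)=1$ for $y\ge1$, and hence $M(y)\ge y$ on $[0,1]$. For $K=1$, $M(y)=2\sqrt y-y$ on $[0,1]$. Define
\[
F(y)=\sum_S\lambda_S\Big(1-\prod_{u\in S}(1-y_u)\Big),\qquad
B=\min_{y\in[0,1]^U}\Big\{F(y)+\sum_u\beta_u\big(1-M(y_u)\big)\Big\}.
\]

\begin{theorem}\label{thm:off}
Every instance satisfies $B-\sigma/4\le\opt\le B$.
\end{theorem}

\begin{sketch}
We represent a capped budget by tokens with overlapping lifetimes. The duality of \cite{DFM} turns the requests into a fluid and gives the tokens exponential capacities. Spreading these capacities over time as evenly as possible defines a random rate $C_u(t)$ for each node, whose law is determined by $\theta$. The level sets of these rates give a cut, and hence the upper bound. For the lower bound, we solve at each time a static flow problem with capacities $C_u(t)$. See Appendix~\ref{app:off}.
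\end{sketch}

For block models the minimization has fixed dimension. Let $f(A)=\sum_{S:S\cap A\ne\emptyset}\lambda_S$.

\begin{corollary}\label{cor:block}
Fix $K$ and let $N\to\infty$. Suppose that $U$ is split into a fixed number of classes $U_i$, with $|U_i|/N\to\gamma_i>0$ and fixed refill rates $\beta_i$. Suppose that $\sigma=o(N)$, and that $f(A)=N\mathcal L\big((|A\cap U_i|/|U_i|)_i\big)+o(N)$ uniformly in $A$, with $\mathcal L$ continuous. Then
\[
\frac{\opt}N\longrightarrow\min_{0\le y_i\le1}\Big\{\mathcal L(y)+\sum_i\gamma_i\beta_i\big(1-M(y_i)\big)\Big\}.
\]
\end{corollary}

\subsubsection{An online algorithm}

Let $\varepsilon_K$ be the value of $\varepsilon\in(0,1)$ for which the recursion
\begin{equation}\label{eq:rec}
s_{K+1}=0,\qquad s_{k-1}=\varepsilon+M(s_k)\quad(1\le k\le K+1)
\end{equation}
ends at $s_0=1$. It exists and is unique because $s_0$ is continuous and strictly increasing in $\varepsilon$, vanishes at $0$ and exceeds $1$ at $1$. At this value, $0=s_{K+1}<s_K<\dots<s_0=1$. Every step is at least $\varepsilon_K$, so $\varepsilon_K\le1/(K+1)$. For $0\le k\le K$, set
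\[
\pi_k=s_k-s_{k+1},\qquad r_k=\frac{M(s_k)-M(s_{k+1})}{\pi_k},\qquad\text{and let}\quad c_K=1-\varepsilon_K .
\]
For $K=1$ this gives $c_1=3/4$, $r_0=1/3$ and $r_1=3$.

\paragraph{The algorithm \flow.}
For the current budgets $b$, fix a vector $x=(x_{S,u})_{u\in S}\ge0$ that maximizes $\sum x_{S,u}$ subject to
\[
\sum_{u\in S}x_{S,u}\le\lambda_S\quad(S\subseteq U),\qquad \sum_{S\ni u}x_{S,u}\le\beta_u\,r_{b_u}\quad(u\in U).
\]
Offer an arriving request of type $S$ to node $u$ with probability $x_{S,u}/\lambda_S$, and match it if $b_u\ge1$. All other requests are dropped.

\begin{theorem}\label{thm:alg}
On every instance, \flow{} satisfies $\alg\ge c_K(\opt-\sigma/4)$. In particular, $\rho_K\ge c_K$.
\end{theorem}

\begin{sketch}
The limits on the offer rates make the budgets dominate independent birth--death chains with stationary law $\pi$. The static flow estimate behind Theorem~\ref{thm:off} then shows that offers are made at rate at least $B-\sigma/4$. The same limits bound the time that a node spends empty in terms of its matching rate, so each node accepts a fraction at least $c_K$ of its offers. See Appendix~\ref{app:alg}.
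\end{sketch}

\subsubsection{Optimality of the constants}

\begin{theorem}\label{thm:hard}
We have $\rho_1=3/4$. For $K\ge2$,
\[
c_K\le\rho_K\le c_K+\frac{2\ln K}{K^2-1}.
\]
The upper bounds hold even if all refill rates are equal. Moreover, $K(1-c_K)$ and $K(1-\rho_K)$ converge to the unique $\kappa>0$ such that
\[
\int_0^1\frac{dy}{\kappa+\psi(y)}=1,\qquad\text{where}\quad \psi(y)=\inf_{w\in\mathbb R}\Big\{yw+\frac w{e^w-1}\Big\}.
\]
\end{theorem}

\begin{sketch}
Suppose that a fraction $y$ of the nodes is adjacent to demand $nM(y)$, for every $y$. By Theorem~\ref{thm:off}, the optimum uses almost every refill. An online algorithm must keep budgets high to be reachable, and low to have room for refills. This tension leads exactly to \eqref{eq:rec}. For $K=1$, an explicit degree distribution realizes $M$. It plays the role of the degree distribution in the impossibility result of \cite{CGPV}. For general $K$, we realize $M$ approximately with a small number of auxiliary nodes. See Appendix~\ref{app:hard}.
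\end{sketch}

\section{The Erdős--Rényi framework}

Without refills, online algorithms have been analyzed on Erdős--Rényi graphs \cite{MJ}, configuration models \cite{NPS} and block models \cite{CCP2}. The algorithm \balance{} \cite{KP} matches each request to a neighbor of largest positive budget. If $K-b_u$ is read as a queue length, it joins the shortest of several random queues. Our analysis of its limit follows the method developed for that system \cite{VDK,Mitz}. Theorem~\ref{thm:off} supplies the offline benchmark.

\subsection{Model}

We take the stochastic model of \cite{CCP}, with fixed $a,\beta>0$ and $K\ge1$. Each of $T$ steps has two parts.
\begin{enumerate}
\item A request arrives and may be matched. It is adjacent to each of the $n$ nodes independently with probability $a/n$.
\item Each node is independently refilled with probability $\beta/n$, subject to the cap $K$.
\end{enumerate}
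Initial budgets are arbitrary. We write $\OPT_T$, $\ALG_T$ and $\balance_T$ for the matching sizes.

\subsection{Main results}

Put $L(y)=1-e^{-ay}$. Let $v\in(0,\beta)$ be the value for which the recursion
\begin{equation}\label{eq:recer}
y_{K+1}=0,\qquad y_{k-1}=1+\frac{L(y_k)-v}\beta\quad(1\le k\le K+1)
\end{equation}
ends at $y_0=1$. It exists and is unique by the argument used for \eqref{eq:rec}. Let
\[
\omega=\min_{0\le y\le1}\big\{1-e^{-ay}+\beta\big(1-M(y)\big)\big\}.
\]
For $K=1$, this is the minimum of $1-e^{-ay}+\beta(1-\sqrt y)^2$.

\begin{theorem}\label{thm:er}
Let $n\to\infty$ and $T/n\to\infty$. Then $\E\,\OPT_T/T\to\omega$ and $\E\,\balance_T/T\to v$. Every sequence of online algorithms satisfies $\limsup\E\,\ALG_T/T\le v$. Hence the best limiting competitive ratio is $v/\omega$, and \balance{} attains it.
\end{theorem}

\begin{sketch}
The offline limit follows from Corollary~\ref{cor:block} and a coupling with continuous time. Every online algorithm satisfies \eqref{eq:recer} as a system of inequalities. The fluid limit of \balance{} has a globally attracting equilibrium, at which they are equalities. See Appendix~\ref{app:er}.
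\end{sketch}

A fraction $1-e^{-a}$ of the requests have a neighbor, so supply equals demand at $\beta=1-e^{-a}$.

\begin{corollary}\label{cor:crit}
Fix $a>0$, and let $\beta=1-e^{-a}$ and $\mu=\ln(a/\beta)\in(0,a)$. As $K\to\infty$,
\[
1-\frac v\omega=\exp\Big(-\Big(\frac{\mu(a-\mu)}a+o(1)\Big)K\Big).
\]
The stationary matching rate $v_G$ of \greedy{} given in \cite[Corollary 1]{CCP} satisfies $1-v_G/\omega=\Omega(1/K)$.
\end{corollary}

The proof is in Appendix~\ref{app:crit}.

\section{Conclusion}

For diffuse instances with Poisson refills, the single-node function $M$ gives both the offline optimum and an online guarantee $c_K$. This guarantee is optimal for $K=1$, and its loss is optimal to first order for large $K$. On Erdős--Rényi graphs, the best long-run ratio is explicit and \balance{} attains it.

We have not determined $\rho_K$ exactly for fixed $K\ge2$. For non-diffuse instances our impossibility results still apply, but the error $\sigma/4$ can make Theorem~\ref{thm:alg} vacuous. We do not know whether $3/4$ can be achieved on all instances with $K=1$.

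\begin{thebibliography}{99}\small
\bibitem{ANNS} N. Arnosti, R. Niazadeh, P. Nuti and F. Simon. Dynamic matching with abandonment: optimal guarantees via static priority policies. arXiv:2610.12991, 2026.
\bibitem{AL} Y. Azar and A. Litichevskey. Maximizing throughput in multi-queue switches. \emph{Algorithmica}, 2006.
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. \emph{Probab. Theory Related Fields}, 2013.
\bibitem{Border} K. Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica}, 1991.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCP} M. Cherifa, C. Calauzènes and V. Perchet. Dynamic online matching with budget refills. arXiv:2405.09920, 2024.
\bibitem{CCP2} M. Cherifa, C. Calauzènes and V. Perchet. Online matching on stochastic block model. arXiv:2506.04921, 2025.
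\bibitem{CGPV} F. Chierichetti, M. Giacchini, A. Panconesi and A. Vattani. A new impossibility result for online bipartite matching problems. \emph{ICALP}, 2025.
\bibitem{DFM} P. Dütting, M. Feldman and M. Molina. Optimal online stochastic matching. arXiv:2610.19866, 2026.
\bibitem{Edm} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and their Applications}, 1970.
\bibitem{FMMM} J. Feldman, A. Mehta, V. Mirrokni and S. Muthukrishnan. Online stochastic matching: beating $1-1/e$. \emph{FOCS}, 2009.
\bibitem{FNS} Y. Feng, R. Niazadeh and A. Saberi. Robustness of online inventory balancing to inventory shocks. arXiv:2511.16044, 2025.
\bibitem{Fuj} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 1980.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online $b$-matching. \emph{Theoret. Comput. Sci.}, 2000.
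\bibitem{KLU} S. Kang, Z. Liu and R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812, 2025.
\bibitem{KS} R. Karp and M. Sipser. Maximum matchings in sparse random graphs. \emph{FOCS}, 1981.
\bibitem{KVV} R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. \emph{STOC}, 1990.
\bibitem{KSSW} K. Kessel, A. Saberi, A. Shameli and D. Wajc. The stationary prophet inequality problem. \emph{EC}, 2022.
\bibitem{LLM} M. Leconte, M. Lelarge and L. Massoulié. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. \emph{SODA}, 2013.
\bibitem{MJ} A. Mastin and P. Jaillet. Greedy online bipartite matching on random graphs. Preprint, 2013.
\bibitem{Mitz} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.}, 2001.
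\bibitem{NPS} N. Noiry, V. Perchet and F. Sentenac. Online matching in sparse random graphs: non-asymptotic performances of greedy algorithm. \emph{NeurIPS}, 2021.
\bibitem{Smith} H. Smith. \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{VDK} N. Vvedenskaya, R. Dobrushin and F. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.}, 1996.
\end{thebibliography}

\appendix

\section{Diffuse case}

\subsection{Proof of Theorem~\ref{thm:off} and Corollary~\ref{cor:block}}\label{app:off}

There are four steps.
\begin{enumerate}
\item Control the effect of the horizon and of the initial budgets.
\item Estimate a static flow with independent random capacities.
\item Represent each node by a random capacity that varies in time.
\item Construct a cut and a flow from these capacities.
\end{enumerate}

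\paragraph{The long-run rate.}

\begin{lemma}\label{lem:rate}
Deleting a request, a refill or a unit of initial budget lowers $\OPT(H)$ by $0$ or $1$. The limit $\opt$ exists, and $|\E\,\OPT(H)-H\opt|\le nK$ for all $H$ and all initial budgets. For one node with refill rate $\beta$ and request rate $z$, $\opt=\beta\theta(z/\beta)$.
\end{lemma}

\begin{proof}
The claim for a request is clear. After deleting a unit of budget, replay an optimal allocation and skip the first match that has become infeasible. The deficit of the affected node is at most one until then, and zero afterwards.

Let $e(H)=\E\,\OPT(H)$ with full initial budgets. Splitting the horizon gives
\[
e(H)+e(H')-nK\le e(H+H')\le e(H)+e(H').
\]
Fekete's lemma, applied to $e$ and to $e-nK$, gives the limit and $H\opt\le e(H)\le H\opt+nK$. Other initial budgets lose at most $nK$. Finally, a unit of budget is worth at most one match, so a single node does best to accept whenever it can.
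\end{proof}

\paragraph{A static flow problem.}
For $c\in\mathbb R_+^U$, let $G(c)$ be the maximum of $\sum x_{S,u}$ over $x=(x_{S,u})_{u\in S}\ge0$ with $\sum_ux_{S,u}\le\lambda_S$ and $\sum_Sx_{S,u}\le c_u$. It is nondecreasing and $1$-Lipschitz in each $c_u$. For an integrable random variable $C\ge0$, put
\[
\phi_C(y)=\sup_{z\ge0}\{\E\min(C,z)-yz\},\qquad 0\le y\le1 .
\]
If an event $D$ has probability $1-y$, then $\E\min(C,z)\le\E[C;D]+yz$, so
\begin{equation}\label{eq:phi}
\E[C;D]\ge\phi_C(y).
\end{equation}
Equality holds when $z\in[0,\infty]$ is a $(1-y)$-quantile of $C$ and an independent coin chooses $D$ between $\{C\le z\}$ and $\{C<z\}$, so as to have probability $1-y$.

The next lemma uses the polymatroid description of interim allocations that is familiar from auction theory \cite{Border}.

\begin{lemma}\label{lem:static}
If the $C_u\ge0$ are independent and integrable, then
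\[
\E\,G(C)\ge\min_{y\in[0,1]^U}\Big\{F(y)+\sum_u\phi_{C_u}(y_u)\Big\}-\frac\sigma4 .
\]
\end{lemma}

\begin{proof}
Replacing $C$ by $C'$ changes each side by at most $\sum_u\E|C_u-C_u'|$. We may thus assume that each $C_u$ has finite support. Let $\Omega$ be the set of pairs $(u,c)$ with $c$ in the support of $C_u$. For $Q\subseteq\Omega$, let $y_u(Q)=\PP((u,C_u)\in Q)$ and
\[
g(Q)=\E f(\{u:(u,C_u)\in Q\})=F(y(Q)).
\]
The function $g$ is nondecreasing and submodular, and $g(\emptyset)=0$. Put $m(u,c)=c\,\PP(C_u=c)$. By Edmonds' theorem \cite{Edm}, the polymatroid of $g$ contains a vector $\xi\le m$ with
\begin{equation}\label{eq:edm}
\xi(\Omega)=\min_Q\{g(Q)+m(\Omega\setminus Q)\}\ge\min_y\Big\{F(y)+\sum_u\phi_{C_u}(y_u)\Big\},
\end{equation}
where the inequality follows from \eqref{eq:phi}.

The vector $\xi$ is dominated by a convex combination of greedy vertices, each given by an order on $\Omega$. Associate to an order the rule that sends each request to the neighbor $u$ for which $(u,C_u)$ comes first. Coordinate $(u,c)$ of the greedy vertex is then the expected rate sent to $u$ on the event $C_u=c$. Let $R_u(C)$ be the rate sent to $u$, averaged over the convex combination, and let $\bar R_u=\E[R_u\mid C_u]$. We have $\E[R_u;C_u=c]\ge\xi(u,c)$. Together with $\xi\le m$, this gives
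\[
\sum_u\E\min(\bar R_u,C_u)\ge\xi(\Omega).
\]

Changing $C_v$ for one $v\ne u$ changes $R_u$ by at most $\lambda_{uv}$. The bounded differences form of the Efron--Stein inequality \cite[Corollary 3.2]{BLM} gives $\operatorname{Var}(R_u\mid C_u)\le\sigma_u^2/4$. Hence $\E(\bar R_u-R_u)_+=\frac12\E|R_u-\bar R_u|\le\sigma_u/4$. Sending $\min(R_u,C_u)$ to each $u$ is feasible, so $\E\,G(C)\ge\xi(\Omega)-\sigma/4$. Now use \eqref{eq:edm}.
\end{proof}

\paragraph{Tokens.}
By Lemma~\ref{lem:rate}, we may start from full budgets. Extend the refill process of each node to $\mathbb R$, with points $(t_j)_{j\in\mathbb Z}$. Give the node a \emph{token} with \emph{window} $[t_j,t_{j+K})$ for each $j$. A similar representation is used for finite buffers in packet switching \cite{AL}. Almost surely no two arrivals coincide.

\begin{lemma}\label{lem:token}
A node can serve a finite set of requests in $[0,H]$ if and only if they can be assigned to distinct tokens whose windows contain their arrival times.
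\end{lemma}

\begin{proof}
We show that both properties are equivalent to the following: every interval $[s,t]$ contains at most $K$ more of these requests than refills. This condition is clearly necessary for serving them. If service first fails at time $t$, let $s$ be the last earlier match made from a full budget. No refill is lost in $[s,t]$, so this interval violates the condition.

The number of windows that meet $[s,t]$ is $K$ plus the number of refills in $[s,t]$. Each request is adjacent to $K$ consecutive tokens, and this range moves forward with time. A minimal violator of Hall's condition is therefore adjacent to all tokens whose windows meet the interval from its first to its last request. So the condition is also equivalent to Hall's.
\end{proof}

Thus $\OPT(H)$ is the size of a maximum matching between requests and tokens. Fix $\ell>0$. Cut the time axis of each node into \emph{blocks} of length $\ell$, using an independent uniform offset for each node. Replace each token by one token for each block that its window meets, with the window restricted to that block. Within a block, the new tokens are those of a node that starts with a full budget. Each block boundary splits $K$ tokens, so the new optimum $\OPT'(H)$ satisfies
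\begin{equation}\label{eq:split}
0\le\OPT'(H)-\OPT(H)\le nK(H/\ell+1).
\end{equation}

We use the following result of Dütting, Feldman and Molina \cite[Theorem 3.1 and Lemma 2.3]{DFM}.

\begin{duality}
Let $J$ be finite. For $d=(d_R)_{R\subseteq J}$ and $c=(c_j)_{j\in J}$, let $\mathrm{val}(d,c)$ be the maximum of $\sum x_{R,j}$ over $(x_{R,j})_{j\in R}\ge0$ with $\sum_jx_{R,j}\le d_R$ and $\sum_Rx_{R,j}\le c_j$. If the $N_R$ are independent Poisson variables of means $d_R$, and the $E_j$ are independent exponential variables of mean $1$, then $\E\,\mathrm{val}(N,\mathbf 1)=\E\,\mathrm{val}(d,E)$.
\end{duality}

Given the refills and offsets, the numbers of requests with the various token neighborhoods are independent Poisson variables. Hence
\begin{equation}\label{eq:dual}
\E\,\OPT'(H)=\E\,V(H),
\end{equation}
where $V(H)$ is the value of the following fluid problem. Token $j$ has an independent exponential capacity $E_j$. Fluid of type $S$ arrives at rate $\lambda_S$ during $[0,H]$. Fluid that arrives at time $t$ may be sent to any token of a node in $S$ whose window contains $t$.

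\paragraph{Capacity profiles.}
We spread the capacities over time by a lexicographically optimal allocation in the sense of Fujishige \cite{Fuj}.

\begin{lemma}\label{lem:profile}
There are independent random piecewise constant functions $C_u:\mathbb R\to\mathbb R_+$ with the following properties.
\begin{enumerate}
\item[(a)] $C_u=\sum_jh_j$, summed over the tokens of $u$, where $h_j\ge0$ is supported on the window of $j$ and has integral $E_j$.
\item[(b)] Let $D=\{t:C_u(t)\le z\}$ or $D=\{t:C_u(t)<z\}$. In each block $I$, the tokens whose windows meet $D$ have total capacity $\int_{D\cap I}C_u$.
\item[(c)] The law of $C_u(t)$ does not depend on $t$, and $|\E\min(C_u(t),z)-\beta_u\theta(z/\beta_u)|\le K/\ell$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each block $I$, consider functions $h_j$ as in (a) that are constant between consecutive refills. Choose them to minimize $\int_I(\sum_jh_j)^2$. This is a compact finite-dimensional problem, and the minimizing sum $C_u$ is unique by strict convexity. At the minimum, $h_j$ is positive only where $C_u$ takes its least value on the window of $j$. Otherwise, moving a little mass would lower the objective. So a token whose window meets $D$ has all its mass in $D$, and the other tokens have none there. This proves (b).

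Suppose that the tokens of one block $I$ receive fluid at rate $z$ throughout $I$. By (a), they can absorb $\int_I\min(C_u,z)$. By (b), they absorb at most $\int_{D\cap I}C_u$ during $D=\{C_u\le z\}$, and they absorb at most $z|I\setminus D|$ outside $D$. The optimum is therefore $\int_I\min(C_u,z)$. By the duality and Lemma~\ref{lem:token}, its mean is the expected optimum of a single node with request rate $z$ and horizon $\ell$. By Lemma~\ref{lem:rate}, this is within $K$ of $\ell\beta_u\theta(z/\beta_u)$. The position of a fixed time $t$ in its block is uniform, and the refill process is stationary, which gives (c).
\end{proof}

By (c) and \eqref{eq:M}, the variable $C_u(t)$ is integrable and
\begin{equation}\label{eq:phiM}
\big|\phi_{C_u(t)}(y)-\beta_u(1-M(y))\big|\le K/\ell\qquad(0\le y\le1).
\end{equation}
Letting $\ell\to\infty$ in (c) also shows that $\theta$ is concave, which we use later.

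\begin{proof}[Proof of Theorem~\ref{thm:off}]
Let $y$ attain $B$. For each $u$, choose a sublevel set $D_u$ of $C_u$ with $\PP(t\in D_u)=1-y_u$ and equality in \eqref{eq:phi}. By (c), the same threshold and the same coin work for all $t$. Any absorbed fluid either goes to a token of some $u$ whose window meets $D_u$, or arrives at a time $t$ at which some neighbor $u$ has $t\notin D_u$. By (b),
\[
V(H)\le\sum_u\int_{-\ell}^{H+\ell}C_u(t)\mathbf 1_{t\in D_u}\,dt+\int_0^Hf(\{u:t\notin D_u\})\,dt .
\]
The sets $D_u$ are independent, so the last integrand has mean $F(y)$. With \eqref{eq:phiM}, this gives $\limsup_H\E V(H)/H\le B+nK/\ell$.

By (a), any flow that sends at most $C_u(t)$ to each $u$ at each time $t$ can be absorbed. Thus $V(H)\ge\int_0^HG(C(t))\,dt$. Lemma~\ref{lem:static} and \eqref{eq:phiM} give $\E V(H)/H\ge B-nK/\ell-\sigma/4$. Combine the two bounds with \eqref{eq:split} and \eqref{eq:dual}, let $H\to\infty$, and then let $\ell\to\infty$.
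\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
We have $F(y)=\E f(A)$, where $A$ contains each $u$ independently with probability $y_u$. Let $\bar y_i$ be the average of $y$ over $U_i$. Chebyshev's inequality gives $F(y)=N\mathcal L(\bar y)+o(N)$ uniformly in $y$. For a given $\bar y$, concavity of $M$ shows that $\sum_u\beta_u(1-M(y_u))$ is smallest when $y$ is constant on each class. Apply Theorem~\ref{thm:off}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Concavity of $M$ gives $0\le r_0\le\dots\le r_K$. The recursion \eqref{eq:rec} gives
\begin{equation}\label{eq:balance}
r_k\pi_k=\pi_{k-1}\quad(1\le k\le K),\qquad r_0\pi_0=\pi_K=\varepsilon_K .
\end{equation}
Under \flow{}, the budgets form a finite Markov chain. The state in which all budgets are full can be reached from every state, so the stationary law is unique and governs long-run averages. Let $b$ have this law, and let $x_u(b)=\sum_Sx_{S,u}$ be the rate of offers to $u$. Then
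\[
x_u(b)\le\beta_ur_{b_u},\qquad \sum_ux_u(b)=G\big((\beta_ur_{b_u})_u\big).
\]

\begin{lemma}\label{lem:offers}
$\sum_u\E\,x_u(b)\ge B-\sigma/4$.
\end{lemma}

\begin{proof}
Let the $X_u$ be independent chains on $\{0,\dots,K\}$, started at $0$, with birth rate $\beta_u$ below $K$ and death rate $\beta_ur_k$ at $k\ge1$. By \eqref{eq:balance}, each has stationary law $\pi$. Couple their births with the refills. When $X_u=b_u\ge1$, let every match to $u$ also cause a death of $X_u$, and add deaths of $X_u$ at rate $\beta_ur_{b_u}-x_u(b)$. When $X_u<b_u$, use separate clocks for deaths. This preserves $X\le b$. Each transition involves one node, and $X$ has the prescribed rates in every joint state. Hence the stationary vector $b$ dominates a vector $X$ of independent variables of law $\pi$.

Put $C_u=\beta_ur_{X_u}$. Since $r$ and $G$ are nondecreasing, $\sum_u\E\,x_u(b)\ge\E\,G(C)$. We have $\PP(X_u\ge k)=s_k$ and $\E[r_{X_u};X_u\ge k]=M(s_k)$. By the equality case of \eqref{eq:phi}, $\phi_{C_u}=\beta_u(1-\widehat M)$, where $\widehat M$ interpolates $M$ linearly between the points $s_k$. Concavity gives $\widehat M\le M$, and Lemma~\ref{lem:static} concludes.
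\end{proof}

\begin{lemma}\label{lem:accept}
The stationary matching rate $m_u$ of each node satisfies $m_u\ge c_K\,\E\,x_u(b)$.
\end{lemma}

\begin{proof}
Let $p_k=\PP(b_u=k)$. Matches and accepted refills occur at the same rate, so $m_u=\beta_u(1-p_K)$. For $k\ge1$, equating the crossing rates between $k-1$ and $k$ gives
\[
\beta_up_{k-1}=\E[x_u(b);b_u=k]\le\beta_ur_kp_k .
\]
By \eqref{eq:balance}, the ratio $p_k/\pi_k$ is nondecreasing in $k$. In particular,
\[
\frac{p_0}{\pi_0}\le\frac{p_0+\dots+p_{K-1}}{\pi_0+\dots+\pi_{K-1}}=\frac{1-p_K}{c_K}.
\]
Offers are lost only when $b_u=0$, so they are lost at rate at most $\beta_ur_0p_0=\beta_u\varepsilon_Kp_0/\pi_0\le\varepsilon_Km_u/c_K$. Hence $\E\,x_u(b)\le m_u+\varepsilon_Km_u/c_K=m_u/c_K$.
\end{proof}

The two lemmas give $\alg\ge c_K(B-\sigma/4)$, and $B\ge\opt$ by Theorem~\ref{thm:off}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

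The lower bounds on $\rho_K$ are Theorem~\ref{thm:alg}. We first prove a constraint on all online algorithms. We then give the instances for $K=1$ and for $K\ge2$, and finally compute the limit.

\begin{lemma}\label{lem:low}
Fix an online algorithm, a horizon $H$, and a set $W$ of $N$ nodes with refill rate $1$. Let $y_k$ be the expected time average of the fraction of $W$ with budget at least $k$, so that $y_0=1$ and $y_{K+1}=0$. For $1\le k\le K+1$, the expected number of matches to nodes of $W$ whose budget was less than $k$ is at most $NH(1-y_{k-1})+NK$.
\end{lemma}

\begin{proof}
The sum $\sum_{u\in W}\min(b_u,k-1)$ stays in $[0,NK]$ and decreases by one at each such match. It increases only when a node with budget less than $k-1$ is refilled, and then by one. The expected number of these refills is $NH(1-y_{k-1})$.
\end{proof}

\paragraph{The case $K=1$.}
Put $q_d=2\big|\binom{1/2}d\big|$ for $d\ge2$, so that $q_2=\frac14$, $q_3=\frac18$, $q_4=\frac5{64}$, and so on. The binomial series gives $\sum_dq_d=1$ and
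\[
M(y)=2\sqrt y-y=\sum_{d\ge2}q_d\big(1-(1-y)^d\big).
\]
Fix $D$ and take $N$ nodes with refill rate $1$. For $2\le d\le D$, let requests arrive at rate $Nq_d$ and choose their neighbors by $d$ independent uniform draws. Then $f(A)=NL_D(|A|/N)$, where $L_D$ is the series truncated at $D$. Also $\lambda_{uv}\le D^2/N$, so $\sigma=O(\sqrt N)$. By Corollary~\ref{cor:block},
\[
\lim_{N\to\infty}\frac\opt N=\min_y\{L_D(y)+1-M(y)\}\ge1-\sum_{d>D}q_d .
\]

For any online algorithm, Lemma~\ref{lem:low} with $k=2$ gives $\E\,\ALG(H)/(NH)\le1-y_1+1/H$. A match needs a neighbor with positive budget, so Jensen's inequality also gives $\E\,\ALG(H)/(NH)\le L_D(y_1)\le M(y_1)$. Use the first bound if $y_1\ge1/4$, and the second otherwise. In both cases $\E\,\ALG(H)/(NH)\le3/4+1/H$. Letting $H$, then $N$, then $D$ tend to infinity proves $\rho_1\le3/4$.

\paragraph{The case $K\ge2$.}
Fix $\Lambda>1$ and integers $J,D\ge1$. Put $\delta=\Lambda/J$, $z_j=j\delta$ and
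\[
\alpha_j=\frac{\theta(z_j)-\theta(z_{j-1})}\delta\quad(1\le j\le J),\qquad P=\delta\sum_j(1-\alpha_j)=\Lambda-\theta(\Lambda).
\]
The $\alpha_j$ lie in $(0,1)$ and are nonincreasing, because $\theta$ is increasing and concave with $\theta(\delta)<\delta$. Hence, for $0\le y\le1$,
\[
\widetilde L(y):=\delta\sum_j\min(\alpha_j,y)=\min_{0\le i\le J}\{yz_i+\theta(\Lambda)-\theta(z_i)\}.
\]
We claim that
\begin{equation}\label{eq:sand}
M(y)-1+\theta(\Lambda)\le\widetilde L(y)\le M(y)+\delta .
\end{equation}
The first inequality follows from \eqref{eq:M}. For the second, take any $z\ge0$. If $z\le\Lambda$, round it up to a grid point $z_i$; otherwise take $i=J$. In both cases $\widetilde L(y)\le yz+1-\theta(z)+\delta$.

The instance has a \emph{core} of $N$ nodes and $J$ disjoint \emph{pools}. Pool $j$ has $\lceil N\delta(1-\alpha_j)\rceil$ nodes, and all refill rates are $1$. Requests of class $j$ arrive at rate $N\delta$. Each is adjacent to one uniform core node and to $D$ independent uniform nodes of pool $j$. As $N\to\infty$, we have $\lambda_{uv}=O(1/N)$ and $\sigma=O(\sqrt N)$.

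\emph{Performance of $\OPT$.}
By Corollary~\ref{cor:block}, $\opt/N$ converges to the minimum, over $y,x_1,\dots,x_J\in[0,1]$, of
\[
1-M(y)+\delta\sum_j\Big[1-(1-y)(1-x_j)^D+(1-\alpha_j)\big(1-M(x_j)\big)\Big].
\]
Let $\eta=D^{-1/2}$. The bracket is at least $1-(1-\eta)^D$ if $x_j\ge\eta$, and at least $y+1-\alpha_j-M(\eta)$ otherwise. So it is at least $1-\alpha_j+\min(\alpha_j,y)-o_D(1)$. By \eqref{eq:sand},
\[
\lim_{N\to\infty}\frac\opt N\ge P+\min_y\{1-M(y)+\widetilde L(y)\}-o_D(1)\ge\Lambda-o_D(1).
\]

\emph{Performance of $\ALG$.}
Fix an online algorithm. Let $NHm_j$ be the expected number of class $j$ requests matched to the core, and put $m=\sum_j\min(\delta\alpha_j,m_j)$. A pool cannot use more budget than it receives. So, as $N,H\to\infty$,
\[
\frac{\E\,\ALG(H)}{NH}\le\sum_j\min\big(\delta,\,m_j+\delta(1-\alpha_j)\big)+o(1)=P+m+o(1).
\]
Apply Lemma~\ref{lem:low} to the core. The expected number of class $j$ requests whose core neighbor has budget at least $k$ is $NH\delta y_k$. All other matches to the core are counted by the lemma. Hence, for $1\le k\le K+1$,
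\[
m\le\widetilde L(y_k)+1-y_{k-1}+K/H .
\]
By \eqref{eq:sand}, $y_{k-1}\le\varepsilon'+M(y_k)$, where $\varepsilon'=1-m+\delta+K/H$. If $\varepsilon'<\varepsilon_K$, downward induction gives $y_k<s_k$ for all $k\le K$, which contradicts $y_0=1$. Therefore $m\le c_K+\delta+K/H$.

Let $H$, $N$, $D$ and $J$ tend to infinity in this order. We obtain
\[
\rho_K\le\frac{P+c_K}\Lambda=c_K+\varepsilon_K\Big(1-\frac1\Lambda\Big)+\frac{1-\theta(\Lambda)}\Lambda .
\]
Take $\Lambda=K^{1/K}$. Then $1-1/\Lambda\le(\ln K)/K$ and $1-\theta(\Lambda)=\frac{\Lambda-1}{\Lambda^{K+1}-1}\le\frac{\Lambda-1}{K-1}$. Since $\varepsilon_K\le1/(K+1)$,
\[
\rho_K-c_K\le\frac{\ln K}K\Big(\frac1{K+1}+\frac1{K-1}\Big)=\frac{2\ln K}{K^2-1}.
\]

\paragraph{The limit $K\to\infty$.}
Write $\nu=K+1$ and substitute $z=1+w/\nu$ in \eqref{eq:M}. This gives
\[
\psi_\nu(y):=\nu\big(M(y)-y\big)=\inf_{w\ge-\nu}\Big\{yw+\frac w{(1+w/\nu)^\nu-1}\Big\},
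\]
with the fractions extended by continuity at $w=0$. The fraction equals $\nu(1-\theta(1+w/\nu))$, so it is convex in $w$, and it converges pointwise to $w/(e^w-1)$. For $0<y<1$, the limiting objective tends to $+\infty$ as $|w|\to\infty$. By convexity, the infima converge: $\psi_\nu(y)\to\psi(y)$.

The functions $\psi_\nu$ and $\psi$ are concave and vanish at $0$ and $1$. Taking $w=0$ shows that they are at most $1$. The function $\psi$ is nonnegative and upper semicontinuous, and so it is continuous on $[0,1]$. By concavity, the convergence is uniform.

Let $\kappa_\nu=\nu\varepsilon_K\in(0,1]$. The recursion \eqref{eq:rec} reads $s_{k-1}-s_k=(\kappa_\nu+\psi_\nu(s_k))/\nu\le2/\nu$, so
\[
\sum_{k=1}^\nu\frac{s_{k-1}-s_k}{\kappa_\nu+\psi_\nu(s_k)}=1 .
\]
These are Riemann sums of vanishing mesh. If $\kappa_\nu\to0$ along a subsequence, then $\int_0^1dy/(\eta+\psi)\le1$ for every $\eta>0$. This is impossible, because $\psi\le1$ with strict inequality near $0$. Every subsequential limit is thus positive and solves the integral equation. The solution is unique because the integral is strictly decreasing in $\kappa$. Hence $K(1-c_K)\to\kappa$, and $K(\rho_K-c_K)\to0$ gives $K(1-\rho_K)\to\kappa$. \qed

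\section{Erdős--Rényi case}

\subsection{Proof of Theorem~\ref{thm:er}}\label{app:er}

We treat the offline optimum, arbitrary online algorithms and \balance{} in turn.

\paragraph{The offline optimum.}
Consider the continuous-time instance with refill rate $\beta$, in which requests arrive at rate $n$ and have Erdős--Rényi neighborhoods. Here $\lambda_{uv}=a^2/n$, so $\sigma\le a^2\sqrt n$, and
\[
f(A)=n\big(1-(1-a/n)^{|A|}\big)=nL(|A|/n)+O(1).
\]
By Corollary~\ref{cor:block} and Lemma~\ref{lem:rate}, $\E\,\OPT(T/n)=\omega T+o(T)$.

We couple this instance with the discrete model. Let $m=\lfloor\sqrt n\rfloor$, and identify successive periods of $m$ steps with time intervals of length $m/n$. Discarding the last incomplete period costs $O(m)$ in expectation. In each period, couple requests and refills independently, and make three deletions.
\begin{enumerate}
\item Give the first requests of the two models the same neighborhoods, and delete the surplus requests of either model. The expected surplus is at most $\sqrt m$.
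\item For each node, couple the binomial and Poisson numbers of refills so that their mean absolute difference is at most $m\beta^2/n^2$. Delete the surplus.
\item In both models, delete every request adjacent to a node that still has a refill in the period. The expected number of such requests is at most $a\beta m^2/n$.
\end{enumerate}
Each node now sees the same sequence of requests and refills in both models, so the two optima coincide. The deletion bound of Lemma~\ref{lem:rate} holds in either model. It gives $|\E\,\OPT_T-\E\,\OPT(T/n)|=O(T/\sqrt m+m)=o(T)$.

\paragraph{Arbitrary online algorithms.}
Let $y_k$ be the expected fraction of nodes with budget at least $k$ at the start of a step, averaged over the $T$ steps. By Jensen's inequality, the expected number of matches to nodes with budget at least $k$ is at most $T(L(y_k)+O(1/n))$. The argument of Lemma~\ref{lem:low} bounds the expected number of other matches by $T\beta(1-y_{k-1}+1/n)+nK$. The term $1/n$ accounts for the node matched earlier in the same step. Hence
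\[
y_{k-1}\le1+\frac{L(y_k)-\E\,\ALG_T/T+o(1)}\beta\qquad(1\le k\le K+1),
\]
uniformly over algorithms. If $\E\,\ALG_T/T-o(1)>v$, comparison with \eqref{eq:recer} gives $y_0<1$, a contradiction.

\paragraph{The algorithm \balance.}
Let $Y_k$ be the number of nodes with budget at least $k$, and now write $y=Y/n$. A request is matched to a node of budget exactly $k$ with probability $L(y_k)-L(y_{k+1})+O(1/n)$. Up to $O(1/n)$, the mean increment of $Y_k$ in one step is thus the right side of
\begin{equation}\label{eq:ode}
\dot y_k=\beta(y_{k-1}-y_k)-L(y_k)+L(y_{k+1})\quad(1\le k\le K),\qquad y_0=1,\quad y_{K+1}=0 .
\end{equation}

The cube $[0,1]^K$ is invariant under \eqref{eq:ode}. At an equilibrium in this cube, summing the equations from $k$ to $K$ gives $\beta(y_{k-1}-y_K)=L(y_k)$. This is \eqref{eq:recer} with $\beta(1-y_K)$ in place of $v$. So there is at most one equilibrium $y^*$, and it satisfies $L(y_1^*)=\beta(1-y_K^*)=v$.

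The right side of the $k$th equation is nondecreasing in every other coordinate. By Kamke's comparison theorem \cite[Chapter 3]{Smith}, the flow preserves the coordinatewise order. The solution from $(0,\dots,0)$ therefore increases, the solution from $(1,\dots,1)$ decreases, and all others lie between them. Both extreme solutions converge to an equilibrium. Hence all solutions converge to $y^*$, uniformly in the starting point.

Fix $\eta>0$, and choose $\tau$ such that every solution is within $\eta$ of $y^*$ from time $\tau$ on. The increments of $Y$ have bounded conditional second moments, and \eqref{eq:ode} is Lipschitz. By Doob's inequality and Gronwall's lemma, during any $\lceil\tau n\rceil$ consecutive steps, $Y/n$ stays within expected distance $O_\tau(n^{-1/2})$ of the solution with the same starting point. So $\E\|Y/n-y^*\|\le\eta+o(1)$ at every step after the first $\lceil\tau n\rceil$. The probability of a match is $L(Y_1/n)+O(1/n)$. Since $T/n\to\infty$ and $\eta$ is arbitrary, $\E\,\balance_T/T\to L(y_1^*)=v$. \qed

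\subsection{Proof of Corollary~\ref{cor:crit}}\label{app:crit}

Let $\varphi=L/\beta$. This function is increasing and strictly concave, and
\[
\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi'(0)=e^\mu,\qquad\varphi'(1)=e^{-(a-\mu)} .
\]
Put $\gamma=\mu(a-\mu)/a$ and $\delta=1-v/\beta$.

\paragraph{The online loss.}
By \eqref{eq:recer}, the orbit of $0$ under $y\mapsto\delta+\varphi(y)$ increases to $1$ in exactly $K+1$ steps. In particular $\delta\le1/(K+1)$. Fix a small $\eta>0$, and split the orbit into three parts.
\begin{enumerate}
\item While $y\le\eta$, each step has the form $y\mapsto\delta+sy$ with $\varphi'(\eta)\le s\le e^\mu$. This part takes $(1/\mu+o_\eta(1))\ln(1/\delta)+O_\eta(1)$ steps.
\item On $[\eta,1-\eta]$, the difference $\varphi(y)-y$ is bounded away from $0$, so this part takes $O_\eta(1)$ steps. It ends at or below $\delta+\varphi(1-\eta)$, which stays away from $1$ as $\delta\to0$.
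\item After that, $x=1-y$ evolves by $x\mapsto sx-\delta$ with $e^{-(a-\mu)}\le s\le\varphi'(1-\eta)$. It reaches $0$ in $(1/(a-\mu)+o_\eta(1))\ln(1/\delta)+O_\eta(1)$ steps.
\end{enumerate}
Here $o_\eta(1)$ tends to $0$ with $\eta$. Since $1/\mu+1/(a-\mu)=1/\gamma$, we get $\delta=e^{-(\gamma+o(1))K}$.

\paragraph{The offline loss.}
We have $1-\omega/\beta=\max_y\{M(y)-\varphi(y)\}\ge0$. Choose $\gamma'$ with $\gamma<\gamma'<\min(\mu,a-\mu)$. We use three values of $z$ in \eqref{eq:M}.
\begin{enumerate}
\item Let $z=e^{\gamma'}$. In a neighborhood of $0$, $\varphi(y)\ge zy$, while $M(y)\le zy+e^{-\gamma'K}$.
\item Let $z=e^{-\gamma'}$. In a neighborhood of $1$, $\varphi(y)\ge1-z(1-y)$, while $M(y)\le1-z(1-y)+z-\theta(z)$ and $z-\theta(z)\le z^{K+1}$.
\item Let $z=1$. The two neighborhoods do not depend on $K$. Outside them, $M(y)\le y+1/(K+1)\le\varphi(y)$ for large $K$.
\end{enumerate}
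Hence $1-\omega/\beta\le e^{-\gamma'K}=o(\delta)$ for large $K$, and $1-v/\omega=(1+o(1))\delta$.

\paragraph{The algorithm \greedy.}
The stationary rate in \cite{CCP} is $v_G=L(1-z_0)$, where $z_0\sum_{k=0}^K(\beta/g)^k=1$ and $g=L(1-z_0)/(1-z_0)$. Concavity of $L$ gives $g\ge L(1)=\beta$, so $z_0\ge1/(K+1)$. Therefore $v_G\le\beta-ae^{-a}/(K+1)$. Since $\beta-\omega$ is exponentially small, $1-v_G/\omega=\Omega(1/K)$. \qed

\end{document}
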